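# Order and Timing in Long Sequence Hopfield Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbian networks with fast symmetric and slow asymmetric synapses are a classical model of how a circuit holds each element of a sequence before moving on. The capacity of their dense version, the `MixedNet`, has been calculated only approximately, and only for slow synapses that remember one step. We study $N$ neurons storing random binary patterns, with slow synapses that average uniformly over $\tau$ steps. Let $d$ be the smaller of the two interaction degrees. For fixed degrees and all large $\tau$, we prove that a constant times $N^d$ patterns are replayed in the correct order forever, with a small fraction of errors. This includes the Sompolinsky–Kanter network. We then require every pattern to last exactly $\tau$ steps, with at most $N^h$ incorrect neurons at any time. For degrees at least two, $h<1/2$, and polynomially bounded $\tau$, we determine the exact capacity exponent among loads polynomially below $N^d$. Error-free timing costs a factor $\tau^2$. With transient errors, transitions can proceed as avalanches, producing a regime in which the capacity exponent is independent of $\tau$ and another in which capacity falls as $\tau^{-4}$. Finally, a modified rule keeps exact time for every $\tau$ at loads of order $N^d/\log N$.

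## 1 Introduction

A remembered movement or song specifies both what comes next and when. Its elements often last much longer than the response time of a neuron, so a circuit must hold each one for a controlled period. Sompolinsky and Kanter [1] and Kleinfeld [2] proposed a division of labor: fast symmetric synapses stabilize the present pattern, while slow asymmetric synapses build up a drive toward its successor.

Every stored pattern adds crosstalk to this competition. For pairwise interactions, simulations suggested that about $0.1N$ patterns can be replayed in order [1]. Chaudhry, Zavatone-Veth, Krotov and Pehlevan [5] combined the architecture with the nonlinear interactions of Dense Associative Memories [4] to obtain the `MixedNet`. They observed that it can preserve order while losing timing. Their capacity calculation, however, covers only $\tau=1$, where no pattern is held, and they identify general $\tau$ as a difficulty.

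The obstacle is that a slow drive passes gradually through its threshold. Some neurons switch early. They weaken the stabilizing input, change the crosstalk on other neurons, and remain in the synaptic memory during the next transition. A single-bitflip calculation cannot tell whether these errors are harmful.

In this paper, we follow the freely running network through such transitions, for random patterns and a uniform averaging window. We first prove that, at fixed degrees, long dwell times do not destroy the order of recall at loads proportional to $N^d$. Our main result gives matching upper and lower exponents for exact timing, when both degrees are at least two and the allowed number of errors is polynomially below $\sqrt N$. It shows that early switches can increase capacity by a power of $N$. We finish with a rule whose capacity guarantee is independent of $\tau$. All proofs are in the appendices.

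## 2 `MixedNet`s for Slow Sequences

Let $\xi^0,\dots,\xi^{P-1}$ be independent and uniform in $\{\pm1\}^N$, with indices taken modulo $P$. Define the overlaps and the filtered state by

$$m_j^\nu(x)=\frac1{N-1}\sum_{l\ne j}\xi_l^\nu x_l,\qquad \bar S(t)=\frac1\tau\sum_{i=0}^{\tau-1}S(t-i).$$

The Polynomial `MixedNet` [5] with gain $\lambda>0$ follows

$$S_j(t+1)=\operatorname{sgn}\Big[\sum_\nu \xi_j^\nu\, m_j^\nu(S(t))^{d_S}+\lambda\sum_\nu\xi_j^{\nu+1}\,m_j^\nu(\bar S(t))^{d_A}\Big].\tag{1}$$

Ties may be broken arbitrarily. We write $d=\min\{d_S,d_A\}$. The network is cued once, with $S(t)=\xi^{-1}$ for $t<0$ and $S(0)=\xi^0$.

Suppose a fraction $u$ of the window contains the current pattern and the rest contains its predecessor. Without crosstalk, a neuron that is due to switch receives the net drive

$$r(u)=\lambda\big[u^{d_A}-(1-u)^{d_A}\big]-1.$$

### 2.1 Order capacity

For $\lambda>1$, let $\theta\in(1/2,1)$ be the zero of $r$. The classical low-load argument [1, 3] predicts a dwell time of $\theta\tau$. This prediction survives extensive loading.

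**Theorem 1.** *Fix $d_S,d_A\ge1$, $\lambda>1$ and $\delta>0$. There are $\alpha>0$, $\tau_0$ and $T_0$ such that, if $4\le P\le\alpha N^d$, the following holds with probability tending to one. For every $\tau\ge\tau_0$ there are times $0=t_0<t_1<\cdots$ such that, for every $\mu\ge0$,*

$$|t_{\mu+1}-t_\mu-\theta\tau|\le\delta\tau,$$

*and $S(t)$ differs from $\xi^\mu$ in at most $\delta N$ neurons for $t_\mu\le t<t_{\mu+1}-T_0$.*

For $d_S=d_A=1$, this gives the linear capacity suggested in [1], without identifying its constant. The proof, in Appendix A, uses uniform crosstalk bounds in the spirit of Newman's work on static memories [6]. It must also control the states between patterns, where the network is far from every memory.

### 2.2 Timing capacity

Following [5], we take the desired dwell time to be $\tau$. We say that the network *keeps time with tolerance $N^h$* if

$$\#\{j:S_j(t)\ne\xi_j^{\lfloor t/\tau\rfloor}\}\le N^h\qquad\text{for all }t\ge0.\tag{2}$$

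Fix $d_A\ge2$. The degree $d_S$ is either a fixed integer at least two, in which case we set $b=0$, or satisfies $d_S=N^{b+o(1)}\le N$ with $0<b\le1$.

**Theorem 2.** *Let $P=N^{p+o(1)}$ with $0<p<d$, let $\tau=N^{a+o(1)}$ with $a\ge0$, and fix $0\le h<1/2$. Set*

$$\varphi=\max\Big\{0,\ \min\big\{2a,\ \max\{4a-2(1-b),\ 2(1-b-h)\}\big\}\Big\}.$$

1. *If $p<d-\varphi$, there is a nonrandom gain $\lambda_N$ for which (2) holds with probability tending to one. Moreover, $S(\mu\tau)=\xi^\mu$ for all $\mu\ge0$. If $p<d-2a$, no errors occur at any time.*
2. *If $p>d-\varphi$, then for every nonrandom gain $\lambda_N>0$, with probability tending to one, (2) fails at some $t\le\tau$.*

When $\varphi<d$, we call $N^{d-\varphi}$ the timing capacity. All timing capacities in this section are up to factors $N^{o(1)}$. Taking $h=0$ shows that error-free timing has capacity $N^d/\tau^2$.

### 2.3 Dependence on the degree

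At fixed degrees, Theorem 2 has four regimes.

| Dwell time | Timing capacity |
|---|---|
| $\tau\le N^{1-h}$ | $N^d/\tau^2$ |
| $N^{1-h}\le\tau\le N^{1-h/2}$ | $N^{d-2+2h}$ |
| $N^{1-h/2}\le\tau\le N$ | $N^{d+2}/\tau^4$ |
| $\tau\ge N$ | $N^d/\tau^2$ |

Increasing $d_S$ moves the two middle regimes to shorter dwell times. For $a\le1-h/2$, the penalty $\varphi$ is minimized at $b=1-a-h/2$. Thus an optimal degree and its capacity are

$$d_S=\frac{N^{1-h/2}}{\tau},\qquad P=N^{d_A}\min\Big\{1,\frac{N^h}{\tau^2}\Big\},\tag{3}$$

where we take $d_S=d_A$ if $b=0$. Below the ceiling $N^{d_A}$, the optimized capacity is proportional to the number of tolerated errors. In particular, timing costs no power of $N$ for $\tau\le N^{h/2}$. A nonlinearity that is too sharp loses this benefit: at $b=1$, the capacity is $N^d/\tau^2$ for every $h<1/2$.

### 2.4 Transitions as avalanches

The following heuristic explains the exponents. Put

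$$\sigma=\sqrt{P/N^d},\qquad M=N/d_S,\qquad k=\max\{1,\sigma M\},\qquad W=\sigma/\sqrt k.\tag{4}$$

Crosstalk spreads the neurons' switching thresholds over a range $\sigma$. Each early switch lowers the other thresholds by about $1/M$, so about $k$ early switches trigger the rest. This count fluctuates by $\sqrt k$, and the drive needed to trigger the avalanche therefore fluctuates by $W$.

The drive rises by about $1/\tau$ per step. The network can keep time by jumping over all thresholds at once, which requires $\sigma\ll1/\tau$. It can also use the avalanche, which requires $W\ll1/\tau$ and $k\ll N^h$. These conditions give $\varphi$.

This is the load-sharing mechanism of Daniels' fiber bundle [7]. Here, however, the thresholds are dependent and respond to earlier switches. Appendices B and C control these effects. The converse uses the coupling method for fluctuation lower bounds described by Chatterjee [8].

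## 3 A Balanced Rule for Exact Timing

In (1), the two signals cancel at a transition while their crosstalk remains. We can instead make the stabilizing signal and its crosstalk vanish together. With $x_+=\max\{x,0\}$, consider

$$S_j(t+1)=\operatorname{sgn}\Big[\sum_\nu\xi_j^{\nu+1}m_j^\nu(S(t))^d+4\tau^d\sum_\nu\xi_j^\nu\big(m_j^\nu(S(t)-\bar S(t))\big)_+^d\Big].\tag{5}$$

The symmetric term now adapts to a sustained pattern and turns off when the window is full.

**Proposition 3.** *For each fixed $d\ge1$ there is $c>0$ such that, if $2\le P\le cN^d/\log N$, then with probability tending to one, rule (5) started from the same cue gives $S(t)=\xi^{\lfloor t/\tau\rfloor}$ for all $t\ge0$ and all $\tau\ge1$.*

The proof is in Appendix D. The rule needs rectification and a gain that grows with $\tau$. We make no claim about its robustness to noise.

## 4 Discussion and Future Directions

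We have given separate guarantees for the two kinds of recall distinguished in [5]. Order survives at a load independent of the dwell time. Exact timing has a capacity that depends on how many neurons may switch early.

Earlier analytical work includes the diluted model of Gutfreund and Mézard [9] and the generating-functional theories of networks that advance at every step [10, 11]. Recent studies analyze transitions in input-driven Hopfield networks [12, 13] and dwell times in oscillator networks [14]. Reference [13] lists capacity as an open question for its model. The closest capacity calculation remains the one-step analysis of [5].

Theorem 2 leaves tolerances $h\ge1/2$ open. Once an avalanche needs $\sqrt N$ early switches, our bound on their effect on crosstalk is no longer smaller than the fluctuations being measured. The theorem also does not cover gains fitted to the stored patterns, other filters, or linear interactions. These cases, and the logarithmic factors at the thresholds, are natural next steps.

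## A Order Capacity

Throughout the appendices, $c$ and $C$ are positive constants that may change between lines. When pattern $\mu$ is being held, we write $A=\{j:\xi_j^\mu\ne\xi_j^{\mu+1}\}$.

If $w\in\{0,\pm1\}^N$ has $n$ nonzero entries, then $\mathbb E\exp((\xi^\nu\cdot w)^2/4n)\le\sqrt2$. Hence, for a fixed index set $I$,

$$\mathbb P\Big[\sum_{\nu\in I}(\xi^\nu\cdot w)^2>4n(|I|+t)\Big]\le e^{-t}.\tag{A.1}$$

We also use that all singular values of an $n\times P$ Rademacher matrix lie within $C(\sqrt P+t)$ of $\sqrt n$, with probability at least $1-2e^{-t^2}$ [15, Theorem 4.6.1].

### A.1 Uniform crosstalk bounds

In this appendix, $\langle x,y\rangle=x\cdot y/N$, $|x|_1=\sum_j|x_j|/N$, and $m^\nu(x)=\langle\xi^\nu,x\rangle$. Write either sum in (1) as

$$H(x)_j=\sum_\nu\xi_j^{\nu'}m_j^\nu(x)^D,$$

where $(\nu',D)$ is $(\nu,d_S)$ or $(\nu+1,d_A)$.

**Lemma A.1.** *For each $\varepsilon>0$ there are $\alpha,\ell>0$ such that the following holds with probability tending to one when $P\le\alpha N^d$. Call an index set small if it has at most $\ell$ elements. If $d=1$, call every index set small.*

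*(a) For every small $I$, the Gram matrix of its patterns is within $\varepsilon$ of the identity in operator norm, and*

$$\Big(\sum_{\nu\in I}m^\nu(v)^2\Big)^{1/2}\le\varepsilon+C|v|_1^{0.9}\qquad\text{for all }v\in[-2,2]^N.$$

*(b) For every $x\in[-1,1]^N$ there is a small $I$, containing any three prescribed indices, with*

$$\Big|H(x)-\sum_{\nu\in I}m^\nu(x)^D\xi^{\nu'}\Big|_1\le\varepsilon.$$

*Proof.* (a) For $d=1$, the Gram bound follows from the singular value estimate. For sets of bounded size, it follows because all pairwise overlaps are $o(1)$.

Apply (A.1) with a union bound over signed indicators. Use the full index set if $d=1$, and all of the polynomially many small sets otherwise. A signed indicator of density $\phi$ then satisfies

$$\sum_{\nu\in I}m^\nu(w)^2\le C\phi\big(\alpha+\phi\log(e/\phi)\big)+o(1).$$

Write $v$ as the integral of its signed level sets. The triangle inequality and concavity of $\phi^{0.9}$ give (a).

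(b) For $D=1$, take all indices. Excluding self-interactions changes each coordinate by at most $3\alpha$.

Let $D\ge2$. Fix sign vectors $y,x^1,\dots,x^D$ and a small $\kappa>0$, and set

$$X_\nu=\mathbf 1\{\max_l|m^\nu(x^l)|\le2\kappa\}\ \frac1N\sum_jy_j\xi_j^{\nu'}\prod_{l=1}^Dm_j^\nu(x^l).$$

Without the indicator this variable is centered, so its mean is exponentially small. Put $B=N^{-1/2}+|m^{\nu'}(y)|+\max_l|m^\nu(x^l)|$. Then $\sqrt N B$ is sub-Gaussian and

$$|X_\nu|\le C\min\{B^{D+1},\kappa B^2\}.$$

Take $t=8(D+1)N/\varepsilon$ and $\kappa=c\varepsilon$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives $\log\mathbb Ee^{tX_\nu}\le Ct^2N^{-D-1}$.

Split the cycle of indices into three classes, each with independent terms. For small $\alpha$, Chernoff's bound gives

$$\mathbb P\Big[\sum_{\nu\notin I}X_\nu>3\varepsilon/4\Big]\le3e^{-(D+1)N}.$$

A union bound covers all sign vectors and all $I$ with $|I|\le\ell:=2\kappa^{-2}+3$.

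Given $x$, let $I$ consist of the prescribed indices and those with $|m^\nu(x)|>\kappa$. Near-orthogonality gives $|I|\le\ell$. Choose the $x^l$ independently, with independent coordinates of mean $x$. All indicators outside $I$ equal one, except with exponentially small probability. Averaging over the $x^l$ and maximizing over $y$ proves (b). ∎

Suppose $x=\sum_\nu w_\nu\xi^\nu+v\in[-1,1]^N$, where $w$ is a probability vector on at most three indices. By (a), the vectors $(m^\nu(x)^D)_{\nu\in I}$ and $(w_\nu^D)_{\nu\in I}$ differ by at most $C\varepsilon+C|v|_1^{0.9}$ in Euclidean norm. Cauchy–Schwarz then gives, for $y\in[-1,1]^N$,

$$\Big|\Big\langle y,H(x)-\sum_\nu w_\nu^D\xi^{\nu'}\Big\rangle\Big|\le C\varepsilon+C|y|_1^{0.9}|v|_1^{0.9}.$$

Call $\sum_\nu w_\nu^D\xi^{\nu'}$ the *nominal* field. Taking $y$ to be a signed indicator shows that the fraction of neurons whose field deviates from its nominal value by at least $\Delta$ is at most

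$$C\varepsilon/\Delta+C|v|_1^9/\Delta^{10}.\tag{A.2}$$

### A.2 Proof of Theorem 1

Choose $\eta$ small in terms of $\delta$, $\lambda$ and the degrees. Set $\varepsilon=\eta^{20}$, then choose $T_0$ and $\tau_0$ large. We prove by induction that every dwell has the following form, with distances measured by $|\cdot|_1$.

- Its length is between $(\theta-\eta)\tau$ and $(\theta+2\eta^{0.7})\tau$.
- The state is within $\eta^2$ of its pattern for the first $(\theta-\eta)\tau$ steps.
- Afterwards it is within $\eta^{0.8}$, except during the last $T_0$ steps.

Form a nominal filtered state by replacing each state with the pattern of its dwell. As long as the description holds, this changes $\bar S$ by at most $C\eta^{1.5}$. Put $u=(t-t_\mu+1)/\tau$.

**Holding.** If the window still meets dwell $\mu-2$, then dwell $\mu-1$ occupies more than half of it. The nominal field then favors $\xi^\mu$ by at least one. Otherwise it favors $\xi^\mu$ by at least $-r(u)$, which exceeds $c\eta$ for $u\le\theta-\eta$. By (A.2), the next state is within $C\eta^{3.5}\le\eta^2$ of $\xi^\mu$.

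**Leaving.** For $u>\theta-\eta$, the window meets only two dwells. While the distance to $\xi^\mu$ is at most $\eta^{0.8}$, (A.2) bounds the next error fraction outside $A$ by $C\eta^{7.2}$. If also $u\ge\theta+\eta^{0.7}$, it shows that all but $C\eta^{0.2}N$ neurons of $A$ switch. The distance therefore exceeds $\eta^{0.8}$ by the following step.

Write $m=m^\mu(S)$ and $w=m^{\mu+1}(S)$. At the first such time,

$$w+m=1-O(\eta^7),\qquad w\ge\eta^{0.8}/2.$$

During the next $T_0$ steps, the slow field in the direction of $\xi^{\mu+1}$ is at least $1-C\eta$ on $A$ and at least $1+c$ on $A^c$. By (A.2), there are at most $\eta^3N$ exceptions at each step.

**Arriving when $d_S\ge2$.** By Lemma A.1(b), outside a further fraction $\varepsilon/\eta$ of the neurons, the fast input from other patterns is at most $Q+\eta$, where $Q=\sum_{\nu\in I\setminus\{\mu,\mu+1\}}m^\nu(S)^2$. Part (a) gives

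$$Q\le\min\{1-w^2-m^2,\ C(1-m)^{1.8}\}+C\varepsilon.$$

Use the second bound for small $w$ and the first otherwise. The total field favors $\xi^{\mu+1}$ by at least $1-m^2-Q-C\eta\ge cw-C\eta>0$. The next state is therefore within $\eta^2$ of $\xi^{\mu+1}$.

**Arriving when $d_S=1$.** Consider any state with $w\ge\eta^{0.8}/2$. Binary states satisfy $|w|+|m|\le1+o(1)$, so an $o(1)$ adjustment lets us assume $w+|m|\le1$. Put $V=1-w^2-m^2$.

Apply the singular value estimate on $A$ and on $A^c$, for every $\mu$, to the patterns other than $\xi^\mu$. On each set, the crosstalk $\xi_j^{\mu+1}\sum_{\nu\ne\mu,\mu+1}m^\nu(S)\xi_j^\nu$ has empirical mean $O(\varepsilon)$ and mean square at most $V+C\varepsilon$. Apart from the exceptions above, the remaining field is at least $1+w-m-C\eta$ on $A$ and $1+w+m+c$ on $A^c$.

We have

$$V+(1+w\mp m)^2=2(1+w)(1\mp m)\ge1+w\mp m\ge w.$$

Cantelli's inequality thus bounds the misaligned fractions of $A$ and $A^c$ at the next step by

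$$\frac{V}{2(1+w)(1-m)}+C\eta\qquad\text{and}\qquad\frac{(1-c)V}{2(1+w)(1+m)}+C\eta.$$

Since $|A|=(1/2+o(1))N$, the next overlap $w'$ satisfies

$$w'-w\ge\frac{w^2m^2}{2(w^2+V)}+cV-C\eta\ge cw(1-w)-C\eta.$$

The last inequality is immediate if $V\ge w(1-w)$. Otherwise, $m^2>1-w$ and $w^2+V<w$.

After a number of steps depending only on $\eta$ and the fixed parameters, $w\ge1-\eta^{0.8}$. One more application of (A.2), with nominal state $\xi^{\mu+1}$ and margin at least one, brings the distance below $\eta^2$. This starts the next dwell. ∎

## B Crosstalk Near a Transition

We now assume the hypotheses of Theorem 2 and use the scales (4). Write $X\ll Y$ if $X\le N^{-c}Y$ for some $c>0$. Write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P[|X|>N^\epsilon Y]$ decays faster than every power of $N$ for each $\epsilon>0$. Such estimates survive union bounds over neurons, patterns and steps within a dwell.

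Step $i\in\{1,\dots,\tau\}$ of dwell $\mu$ is time $\mu\tau+i-1$. Put $u_i=i/\tau$ and $x_u=u\xi^\mu+(1-u)\xi^{\mu-1}$. Let $F_i$ be the set where the state at step $i$ differs from $\xi^\mu$, and define $F_{\tau+1}$ in the same way.

Let $C_j(S,\bar S)$ be the part of the field in (1) from indices $\nu\notin\{\mu-2,\dots,\mu+1\}$. Norms $\|\cdot\|_1$ are unnormalized. When $b>0$, we omit the fast part of $C_j$. Indeed, within $\ell_1$ distance $\sqrt N$ of $\xi^\mu$, it is at most $PN^{-d_S/3}$, which is smaller than every power of $N$.

### B.1 Small perturbations

**Lemma B.1.** *Uniformly in $u\in[0,1]$ and $\|e\|_1,\|v\|_1\le\sqrt N$, both $C_j(\xi^\mu,x_u)$ and its derivative in $u$ are $O_\prec((1+\lambda)\sigma)$, and*

$$C_j(\xi^\mu+e,x_u+v)-C_j(\xi^\mu,x_u)\prec(1+\lambda)\sigma\frac{\|e\|_1+\|v\|_1}{\sqrt N}.$$

*Proof.* Expand a part of degree $D$ in $u$, $1-u$ and the perturbation. Up to a constant, the coefficient of $v_{l_1}\cdots v_{l_n}$ is

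$$(N-1)^{-n}\sum_\nu\xi_j^{\nu'}\xi_{l_1}^\nu\cdots\xi_{l_n}^\nu\,\Pi_\nu,\tag{B.1}$$

where all $l_i\ne j$ and $\Pi_\nu$ is a product of $D-n$ overlaps, each $O_\prec(N^{-1/2})$. Only the signs $\xi_j^{\nu'}$ involve neuron $j$. Hoeffding's inequality bounds (B.1) by $O_\prec(\sigma N^{-n/2})$. Summing proves the lemma. ∎

Define $q_j=m_j^\mu(\xi^{\mu-1})\prec N^{-1/2}$ and

$$g(n)=1-\Big(1-\frac{2n}{N-1}\Big)_+^{d_S},$$

$$\rho_j(u)=\lambda\big[(u+(1-u)q_j)^{d_A}-(1-u+uq_j)^{d_A}\big]-1.$$

The function $g$ is nondecreasing, with $g'\le3/M$ and $g(n)\ge c\min\{1,n/M\}$. Also,

$$c\lambda\le\rho_j'\le C\lambda,\qquad \rho_j(u)\le\lambda-1-0.9\lambda(1-u)+O_\prec(\lambda\sigma),\tag{B.2}$$

and $\rho_j(1)=\lambda-1+O_\prec(\lambda\sigma)$.

Suppose the state has error set $F$ and $\bar S=x_u+v$, with $2|F|,\|v\|_1\le\sqrt N$. For $j\in A$, the field in the direction of $\xi_j^{\mu+1}$ is

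$$U_j=\rho_j(u)+g(|F\setminus\{j\}|)+\xi_j^{\mu+1}C_j(S,\bar S)+(1+\lambda)\,O_\prec\Big(N^{-d/2}+\frac{\|v\|_1}{N}\Big).\tag{B.3}$$

The $N^{-d/2}$ accounts for the boundedly many omitted crosstalk terms. For $j\notin A$, the field in the correct direction is at least $1-g(|F|)+c\lambda-o(1+\lambda)$. These neurons remain correct whenever $\lambda\ge1/2$ or $F=\emptyset$, which covers every use below.

### B.2 Independent Gaussian thresholds

**Lemma B.2.** *Let $\lambda\in[1/2,2]$ be nonrandom. For each $\mu$, the patterns can be coupled to independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_N$ of fixed dimension, independent of $A$, so that*

$$\sup_{j,u}\big|\xi_j^{\mu+1}C_j(\xi^\mu,x_u)-Z_j(u)\big|\prec\sigma(N^{-1/4}+P^{-1/2}).$$

*Here $Z_j(u)=V(u)\cdot\Gamma_j$, and $V$ is a deterministic polynomial with $c\sigma\le s(u):=\|V(u)\|\le C\sigma$ and $\|V'(u)\|\le C\sigma$.*

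*Proof.* Condition on $\xi^{\mu-1},\xi^\mu,\xi^{\mu+1}$. For each other pattern, set

$$(X_\nu,Y_\nu)=N^{-1/2}(\xi^\nu\cdot\xi^\mu,\ \xi^\nu\cdot\xi^{\mu-1}).$$

This pair is equivalent to the sums of $\xi_l^\nu\xi_l^\mu$ over the two classes $\{l:\xi_l^\mu=\pm\xi_l^{\mu-1}\}$. We may assume both classes have at least $N/4$ members.

Generate $\xi^\nu$ by drawing these two sums and an independent uniform sign vector $\tilde\xi^\nu$. In each class, flip a uniformly chosen minimal set of entries of $\tilde\xi^\nu$ to obtain the required sum. Exchangeability shows that the result is uniform. Each entry is flipped with probability $O(N^{-1/2})$.

In $C_j$, replace $\xi_j^{\nu'}$ by $\tilde\xi_j^{\nu'}$, and replace the overlaps by $X_\nu/\sqrt N$ and $Y_\nu/\sqrt N$. For each monomial of degree $D$, the change in a summand is centered, is $O_\prec(N^{-D/2})$, and has variance at most $N^{-D-1/2+o(1)}$. Alternate summands are independent. Rosenthal's inequality bounds the total change by $O_\prec(\sigma N^{-1/4}+N^{-d/2})$, and $N^{-d/2}=\sigma P^{-1/2}$.

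Given all $(X_\nu,Y_\nu)$, the vectors

$$P^{-1/2}\Big(\sum_\nu\tilde\xi_j^\nu X_\nu^{d_S},\ \Big(\sum_\nu\tilde\xi_j^{\nu+1}X_\nu^lY_\nu^{d_A-l}\Big)_{l=0}^{d_A}\Big)$$

are independent across $j$. The first coordinate is omitted if $b>0$. Each vector is a sum of independent centered vectors of norm $O_\prec(P^{-1/2})$.

By Rosenthal's inequality, their conditional covariance is $\Sigma+O_\prec(P^{-1/2}+N^{-1/2})$. Here $\Sigma$ is the second-moment matrix of $(G_0^{d_S},(G_1^lG_2^{d_A-l})_l)$ for independent standard Gaussians $G_0,G_1,G_2$. It is positive definite because distinct monomials are linearly independent.

We use Zaitsev's theorem [16] in its coupling form. In fixed dimension and for each $t>0$, a sum of independent centered vectors of norm at most $B$ can be coupled to a Gaussian with the same covariance, so that their distance exceeds $t$ with probability at most $Ce^{-ct/B}$.

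Applying this independently for each $j$ represents our vectors as $\Sigma^{1/2}\Gamma_j+O_\prec(P^{-1/2}+N^{-1/2})$. Absorb $\xi_j^{\mu+1}$ into $\Gamma_j$. The binomial expansion in $u$ and $1-u$ gives $V$ and its bounds. ∎

Let $\Phi$ be the standard normal distribution function and put $n(x)=N\Phi(x)/2$. Bernstein's inequality at integer values of $n(x)$, followed by monotonicity, gives

$$\#\{j\in A:Z_j(u_i)>-xs(u_i)\}=n(x)+O_\prec\big(1+\sqrt{n(x)}\big)\tag{B.4}$$

uniformly in $x$, $i$ and $\mu$.

### B.3 Feedback from early switches

Each case in Appendix C starts from finitely many relations $\ll$, including $\sigma\ll1\ll P$. Choose $L$ to be a positive power of $N$ so small that each relation holds by a factor $L^{100}$, and $L^{100}\le\sqrt N$. Set

$$\omega=\sigma L,\qquad K=kL^2,\qquad E=WL^{-20}.$$

In this subsection, assume $k\ll\sqrt N$, $|\lambda-1|\le2\omega$ and $\omega\tau\to\infty$. Since $d\ge2$, we have $P\ge k^2$, and hence $K\le P$.

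Call $F\subseteq A$ *regular* if $|F|\le3K$ and, for some $i$ and $x$,

$$\{l\in A:Z_l(u_i)>x+LW\}\subseteq F\subseteq\{l\in A:Z_l(u_i)>x-LW\}.$$

**Lemma B.3.** *If every error set in the window is regular for its own dwell, then*

$$C_j(S,\bar S)-C_j(\xi^\mu,x_u)\prec\sigma L^3\sqrt{K/N}.$$

*The bound is uniform over all such histories.*

*Proof.* Fix $j$ and a regular $F$, with parameters $i,x$. Rank the neurons $l\in A\setminus\{j\}$ by $\xi_l^{\mu+1}C_l(\xi^\mu,x_{u_i})$, evaluated with coordinate $j$ of both arguments set to zero. Let $F'$ consist of the first $|F\setminus\{j\}|$ neurons. The possible sets $F'$ form a family of polynomial size that is independent of neuron $j$'s pattern entries.

By Lemmas B.1 and B.2, the ranking scores are within $W$ of $Z_l(u_i)$. Since $F'$ and $F\setminus\{j\}$ have equal size, their symmetric difference lies in the band $|Z_l(u_i)-x|\le2LW$.

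If $k>L^4$, this band has width $O(L/\sqrt k)$ in standard units, and at most $3K$ neurons of $A$ lie above it. By (B.4), it contains $O_\prec(KL/\sqrt k+\sqrt K)$ neurons of $A$. If $k\le L^4$, use $|F\triangle F'|\le6K$. In both cases,

$$|F\triangle F'|\prec L^3\sqrt K.$$

View (B.1) as a multilinear form in $n$ arguments. Insert $w=\xi^\mu\mathbf 1_{F'}$ in the first argument and coordinate vectors in the others. By (A.1) and a union bound, $\sum_\nu(\xi^\nu\cdot w)^2\prec PK$. Hoeffding's inequality in neuron $j$'s entries bounds the form by $O_\prec(\sigma N^{-n/2}\sqrt K)$.

Replacing $F'$ by $F$ costs $O_\prec(\sigma N^{-n/2}L^3\sqrt K)$ by the coefficient bound. The same argument applies to sets from the previous dwell.

Both $S-\xi^\mu$ and $\bar S-x_u$ are $-2$ times averages of these signed indicators. Expand the first argument in that average and the others in coordinates. Since $6K\le\sqrt N$, summing over $n$ proves the claim. ∎

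Put $i_0=\lfloor\tau(1-5\omega)\rfloor$. Suppose a dwell starts at its pattern, and all error sets so far are regular and empty before step $i_0$ of their dwells. Then $\|v\|_1\le C\omega K$. By (B.2) and (B.3), no neuron switches while $1-u\ge4\omega$.

For $i\ge i_0$, we have $\rho_j(u_i)-r(u_i)\prec\omega N^{-1/2}+N^{-d/2}$. Collecting errors gives

$$O_\prec\Big(\sigma N^{-1/4}+\sigma P^{-1/2}+\sigma L^3\sqrt{K/N}+\omega N^{-1/2}+\omega K/N\Big)=O_\prec(WL^{-25}),$$

where we used $\sqrt{k/P}\le P^{-1/4}$. Consequently, outside an event of superpolynomially small probability,

$$\big|U_j-r(u_i)-Z_j(u_i)-g(|F_i\setminus\{j\}|)\big|\le E\qquad(j\in A).\tag{B.5}$$

It follows that $F_{i+1}$ is regular whenever $|F_{i+1}|\le3K$. Indeed, if $\sigma M\ge1$, removing $j$ changes $g$ by at most $3/M\le3W$. If $\sigma M<1$, then $LW=L\sigma$ exceeds every $|Z_l|$, so every subset of $A$ of that size is regular.

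## C Timing Capacity

By the definition of $\varphi$, part 1 of Theorem 2 splits into two cases:

- $\tau\sigma\ll1$;
- $\tau\sigma\ge N^{-o(1)}$, $\tau W\ll1$ and $1\ll k\ll N^h$.

In part 2 we have $\tau\sigma\gg1$, together with one of the following:

- $k\gg N^h$;
- $k\le N^{h+o(1)}$ and $\tau W\gg1$.

### C.1 Error-free transitions

Suppose $\tau\sigma\ll1$, and take $\lambda=1+1/(2\tau)$. On the exact schedule, (B.2), (B.3) and Lemma B.1 give $U_j\le-c/\tau$ for $i<\tau$ and $U_j\ge c/\tau$ for $i=\tau$. These bounds hold for all $\mu$ and $j\in A$. The exact schedule is therefore the trajectory.

### C.2 Transitions by avalanches

Consider the second case of part 1, where $k=\sigma M$. We choose the gain using a deterministic recursion with an extra drive $z$:

$$n_{i_0}(z)=0,\qquad y_i(z)=\frac{r(u_i)+z+g(n_i(z))}{s(u_i)},\qquad n_{i+1}(z)=n(y_i(z)).$$

We omit the argument when $z=0$. At $\lambda=1-\omega$, all $n_i$ are $o(1)$. At $\lambda=1+\omega$, we have $r(u_{\tau-1})>0$, so $n_\tau\ge N/4$. By continuity, some intermediate nonrandom $\lambda$ gives $n_\tau=K$. Fix this gain.

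Since $g(K)\ge c\sigma L^2$ and $r(u_i)\ge-C\omega$, a count of at least $K$ forces all later counts to be at least $N/4$. Hence $n_i<K$ for $i<\tau$.

**Stability of the recursion.** Put $\Psi_i(y)=(r(u_i)+g(n(y)))/s(u_i)$. On the half-line $n(y)\le2K$, we have $n''=|y|n'$, $n'\le2|y|n$, and $|g''|\le Cg'/M$. Since $K/M=o(1)$, the function $\Psi_i$ is increasing and convex there. Its numerator is $o(1)$, while $r'\ge c$ and $|s'|\le C\sigma$. Therefore

$$\Psi_{i+1}(y)-\Psi_i(y)\ge c/(\sigma\tau).$$

Let $\beta=L^{-3}$ and $z_0=c\beta/\tau$, with $c$ small. We claim that

$$y_i(z_0)\le(1-\beta)y_i+\beta y_{i+1}\qquad(i_0\le i<\tau).$$

The preceding inequality gives the claim at $i_0$. For the induction step, convexity gives

$$y_i(z_0)\le(1-\beta)\Psi_i(y_{i-1})+\beta\Psi_i(y_i)+z_0/s(u_i)\le(1-\beta)y_i+\beta\Psi_{i+1}(y_i).$$

Now $y_\tau\le CL^2$ and $|y_{\tau-1}|\le C\sqrt{\log N}$. Thus $y_i(z_0)\le y_{\tau-1}+C/L$ for $i<\tau$, and $n_i(z_0)\le2K$ for $i\le\tau$.

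The recursion therefore stays in the convex region for $z\le z_0$, so $y_{\tau-1}(z)$ is convex there. This gives $y_{\tau-1}(-z_0)\ge y_{\tau-1}-C/L$, and hence $n_\tau(-z_0)\ge K/2$.

**Comparison with the network.** We prove, by induction over steps and dwells, that the error sets are regular and

$$n_i(-z_0)-L\sqrt K\le|F_i|\le n_i(z_0)+L\sqrt K\qquad(i_0\le i\le\tau).\tag{C.1}$$

The additive count error, self-exclusion and the error in (B.5) change a field by at most

$$3(L\sqrt K+1)/M+E\le CL^2W<z_0.$$

Thus (B.4) propagates (C.1). Its upper bound is at most $3K\le N^h$, so regularity also propagates.

At step $\tau$, we have $|F_\tau|\ge K/3$. The feedback is then at least $c\sigma L^2$, which dominates the other terms in (B.5). Every neuron in $A$ switches, and the next dwell begins exactly at $\xi^{\mu+1}$.

All estimates hold simultaneously for the $P$ patterns and for every regular history. The induction continues through arbitrarily many cycles, proving part 1.

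### C.3 Restricting the gain

For part 2, we examine only the first dwell. Suppose (2) holds through time $\tau$. Then Lemma B.1 and (B.3) apply throughout.

If $\lambda<1-2\omega$, (B.2) shows that no neuron switches, a contradiction.

Suppose $\lambda>1+2\omega$. Then $\rho_j(u_{\tau-1})\ge\lambda\omega$. The overlap $q_j$ takes two values, each shared by at least $N/5$ neurons of $A$. No switch occurs before the first step at which some $\rho_j$ reaches $-\lambda\omega$.

By (B.2), within $C\omega\tau$ further steps, and no later than step $\tau-1$, that class has $\rho_j\ge\lambda\omega$. At this point $\|v\|_1/N\le C\omega N^{h-1}$. By (B.3), the whole class switches early, again a contradiction.

We may therefore assume $|\lambda-1|\le2\omega$.

### C.4 Avalanches that need too many errors

Suppose $k\gg N^h$. Then $g(N^h)\ll\sigma$, and also $1/\tau\ll\sigma$. Since $h<1/2$, Lemmas B.1 and B.2 and equation (B.3) give, at both steps $\tau-1$ and $\tau$,

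$$|U_j-(\lambda-1)-Z_j(1)|\le\sigma N^{-c}.$$

Keeping time requires all but $2N^h$ neurons of $A$ to change their output between these steps. Their values $Z_j(1)$ must then lie in one interval of length $2\sigma N^{-c}$. This contradicts (B.4).

### C.5 Avalanches that fluctuate too much

Finally, suppose $k\le N^{h+o(1)}$ and $\tau W\gg1$. If $|F_i|>K$, then $i>i_0$, and (B.3) shows that all of $A$ switches at the next step. Keeping time thus requires the first index with $|F_i|>K$ to be $\tau$ or $\tau+1$. Until that index, (B.5) applies.

Define a process with extra drive $z$ by $G_{i_0}(z)=\emptyset$ and

$$G_{i+1}(z)=\{j\in A:r(u_i)+Z_j(u_i)+z+g(|G_i(z)\setminus\{j\}|)>0\}.$$

It is monotone in $z$ and in the $Z_j$. Let

$$z^*=\inf\{z:|G_{\tau-1}(z)|>K\}.$$

Put $\zeta_j=Z_j(1)/s(1)$, and define $x_*$ by $n(-x_*)=4K$. Call the sample *good* if $\max_j\|\Gamma_j\|\le\log N$ and more than $K$ neurons of $A$ have $\zeta_j\ge x_*+1/\log N$. This event has probability tending to one.

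On a good sample, each $r+Z_j$ has slope between $c$ and $C$, so $G_i$ increases with $i$. Up to the first exceedance of $K$,

$$G_i(-2E)\subseteq F_i\subseteq G_i(2E).$$

Also $G_{i_0+2}(2E)=\emptyset$, so the slope bound gives $G_{\tau+1}(2E)\subseteq G_{\tau-1}(2E+2C/\tau)$. Since $1/\tau\ll E$, keeping time implies $|z^*|\le3E$.

It remains to show that the event $\mathcal E=\{\text{good},\ |z^*|\le3E\}$ has vanishing probability.

**Only the upper tail matters.** On a good sample,

$$|Z_j(u_i)-s(1)\zeta_j|\le C\sigma\omega\log N=o(\sigma/\log N)\qquad(i\ge i_0).$$

Consider the first step at which a neuron with $\zeta_l<x_*$ joins the process. Every neuron of $A$ with $\zeta_j\ge x_*+1/\log N$ has either joined already or joins at that step. There are more than $K$ of these. Restricting the process to $\{j\in A:\zeta_j\ge x_*\}$ therefore leaves $z^*$ unchanged.

**Shifting the tail.** Let $\chi$ be smooth and nondecreasing, equal to zero below $x_*-1$ and one above $x_*$, with $\chi'\le2$. Let $T_t$ act on $\Gamma$ through the flow $\dot\zeta_j=\chi(\zeta_j)$, leaving the orthogonal components and $A$ fixed.

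For every neuron in the restricted process, this raises $Z_j(u_i)$ by at least $c\sigma t$. Hence, for good $\Gamma$,

$$z^*(T_t\Gamma)\le z^*(\Gamma)-c\sigma t.\tag{C.2}$$

At $t=0$, the logarithmic derivative of the transported density is $\sum_j(\zeta_j\chi(\zeta_j)-\chi'(\zeta_j))$. Gaussian integration by parts shows that its second moment is

$$N\,\mathbb E[\chi^2+\chi'^2]\le KN^{o(1)}.$$

The maps $T_t$ form a group of bijections, so total variation is subadditive along the flow. The laws of $\Gamma$ and $T_t\Gamma$ are thus within $tL^2\sqrt k$ in total variation.

Take $t_0=CE/\sigma=CL^{-20}/\sqrt k$, with $C$ large, and let $J=\lfloor L^9\rfloor$. By (C.2), the events $\{T_{lt_0}\Gamma\in\mathcal E\}$ for $0\le l<J$ are disjoint. Each has probability at least $\mathbb P[\mathcal E]-CJL^{-18}$. Therefore

$$\mathbb P[\mathcal E]\le J^{-1}+CJL^{-18}\longrightarrow0.$$

This completes the proof of Theorem 2. ∎

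## D Balanced Rule Capacity

At step $i$ of the exact schedule, $S-\bar S=(1-i/\tau)(\xi^\mu-\xi^{\mu-1})$. Rectification removes the term $\nu=\mu-1$ from the symmetric sum. The field in (5) is therefore

$$\xi_j^{\mu+1}+B_{j\mu}+4(\tau-i)^d\big[(1-q_j)^d\xi_j^\mu+B'_{j\mu}\big],$$

where the crosstalk terms $B_{j\mu}$ and $B'_{j\mu}$ depend on neither $i$ nor $\tau$.

Given the other neurons' entries, each crosstalk term is a Rademacher sum. By Rosenthal's inequality, the sum of its squared coefficients is at most $CP/N^d+O_\prec(N^{-d/2})$. If $P\le cN^d/\log N$ with $c$ small, Hoeffding's inequality and a union bound give $|B_{j\mu}|,|B'_{j\mu}|\le1/4$ for all $j,\mu$, with probability tending to one.

Since $q_j=o(1)$ uniformly, the field has sign $\xi_j^\mu$ for $i<\tau$ and sign $\xi_j^{\mu+1}$ for $i=\tau$. Induction proves Proposition 3. ∎
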